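# When the full batch is not optimal: sharp batch size schedules for logistic regression and a rigidity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch size schedule for stochastic gradient descent (SGD) is usually regarded as a way to ration samples. We ask what the best schedule is when samples are free, with the learning rate and the number of steps $M$ fixed. Even for a convex risk, the answer need not be the full batch. For logistic regression with high-dimensional Gaussian features and noiseless labels, we determine the optimal final risk, including its leading constant. It is as small as order $\log M/M$, whereas exact gradients give order $M^{-1/3}$. Schedules with a single switch approach this value, and no feedback rule does better. We also prove a rigidity theorem for general smooth risks under additive gradient noise. Enlarging a batch is always harmless if and only if the risk is quadratic. The full batch can be always optimal only if the risk splits along the eigenspaces of its Hessian at the minimum.

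## 1 Introduction

Let $\nu$ be a probability measure, let $R_z:\mathbb R^d\to\mathbb R$ be the loss of a sample $z$, and put $\mathcal R=\mathbb E_{z\sim\nu}R_z$. Mini-batch SGD with learning rate $h$ is

$$\chi_{n+1}=\chi_n-\frac h{B_n}\sum_{i=1}^{B_n}\nabla R_{z_{n,i}}(\chi_n),\qquad 0\le n<M,\tag{1.1}$$

where the $z_{n,i}\sim\nu$ are fresh independent samples. We allow $B_n=\infty$, the *full batch*, which means a step along $-\nabla\mathcal R$. A *rule* chooses $B_n$ from the history before step $n$, and it may know $\nu$. A *schedule* is a deterministic rule.

Perko [8] minimizes $\mathbb E\mathcal R(\chi_M)$ over schedules under a sample budget, in dimension one and for small $h$. To first order, noise at time $t$ enters the risk at time $T=hM$ with a weight $\delta_{t,T}$, which is stated there to be positive. A positive weight means that only the budget keeps the batches finite. This leads to our question.

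> If samples are free, is the full batch optimal? If not, how much better is the best schedule?

**Summary of contributions**

- We solve the problem asymptotically for a standard convex model, logistic regression with Gaussian features. The result concerns (1.1) itself, with integer batches and a fixed learning rate. The best schedule beats the full batch by a power of $M$.
- We prove a lower bound with the same constant for all rules.
- We show that quadratic risks are the only ones on which a larger batch never hurts. The weaker property that the full batch is always optimal already forces the risk to split.

**The weight of the noise can be negative.** Let $d=1$, $\mathcal R\in C^3$ and $\dot X=-\mathcal R'(X)$. Write $\mathcal R'_t=\mathcal R'(X_t)$, and similarly for other functions. The control problem in [8, Appendix D] has terminal cost $\frac12\mathcal R''_TV_T+\mathcal R'_TE_T$, where $V_0=E_0=0$ and

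$$\dot V=-2\mathcal R''_tV+\alpha_t\Sigma_t,\qquad \dot E=-\tfrac12\mathcal R'''_tV-\mathcal R''_tE+b^1_t.$$

Here $\alpha$ is the inverse batch size, $\Sigma$ is the gradient variance, and $b^1$ does not depend on $\alpha$.

**Proposition 1.1.** *If $\mathcal R'_0\ne0$, the terminal cost equals $\frac12\int_0^T\delta_{t,T}\alpha_t\Sigma_t\,dt$ plus a term independent of $\alpha$, where*

$$\delta_{t,T}=(\mathcal R'_T/\mathcal R'_t)^2\,(2\mathcal R''_T-\mathcal R''_t).$$

*Proof.* Put $Y_t=(\mathcal R'_T)^2/\mathcal R'_t$. Then $\dot Y=\mathcal R''Y$ and $\partial_t\delta=2\mathcal R''\delta+\mathcal R'''Y$. Hence $\frac d{dt}(\frac12\delta V+YE)=\frac12\delta\alpha\Sigma+Yb^1$. Now integrate. ∎

So noise helps exactly when the present curvature is more than twice the final curvature. This corrects the formula and the positivity claim in [8, Theorem 2.1] for non-quadratic risks. The application to linear regression in [8] is unaffected.

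## 2 Main results

**Assumption (A1)** *We have $z=\operatorname{sign}(x_1)x$ with $x\sim\mathcal N(0,I_d)$, $R_z(\theta)=\log(1+e^{-\theta\cdot z})$ and $\chi_0=0$. The learning rate $h\in(0,4]$ is fixed. We let $M\to\infty$, with $d=d(M)\ge M^\kappa$ for some fixed $\kappa>0$.*

This risk is convex, has infimum zero, and has a $\frac14$-Lipschitz gradient. By rotational invariance, nothing is lost by letting the first coordinate determine the label.

**Theorem 2.1.** *Assume (A1), and let $\tau>1$ solve*

$$\tau\log\tau+\frac{2\tau^3}{3h^2d^2}=hM.\tag{2.1}$$

*(i) The full batch gives $\mathcal R(\chi_M)=(1+o(1))\,\frac\pi6(hM)^{-1/3}$.*

*(ii) The infimum over all rules, and also the infimum over all schedules, satisfies*

$$\inf\mathbb E\mathcal R(\chi_M)=(1+o(1))\frac{\pi^2}{6\tau}.$$

*(iii) Fix $\varepsilon\in(0,1)$, take any $B'\in\mathbb N\cup\{\infty\}$ with $B'/d\to\infty$, and set*

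$$B=\Big\lceil\frac{hd(\log\tau)^{1/4}}{\tau}\Big\rceil,\qquad n_*=\Big\lfloor\frac{2(1-\varepsilon)^3\tau^3B^2}{3h^3d^2}\Big\rfloor .$$

*The schedule with $B_n=B$ for $n<n_*$ and $B_n=B'$ afterwards has expected final risk at most $(1+o(1))\,\pi^2/(6(1-\varepsilon)\tau)$.*

Solving (2.1) shows that the optimal risk is asymptotic to

$$\frac{\pi^2}{6h}\Big(\frac2{3d^2M}\Big)^{1/3}\ \text{ if } d\ll\frac M{(\log M)^{3/2}},\qquad\qquad \frac{\pi^2}{6h}\,\frac{\log M}M\ \text{ if } d\gg\frac M{(\log M)^{3/2}}.$$

In particular, adding features that are independent of the label speeds up optimally scheduled SGD. The schedule in (iii) uses at most $MB'$ samples. Hence (ii) is also the optimal value under any sample budget $N$ with $N/(dM)\to\infty$.

Our second result shows that useful noise is not peculiar to this model. It does not assume convexity.

**Assumption (A2)** *The function $\mathcal R\in C^2(\mathbb R^d)$ has a locally Lipschitz Hessian with $\|\nabla^2\mathcal R\|\le L$. Its set of global minimizers is non-empty and bounded, and $0<h<1/L$.*

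By *additive noise* we mean $R_z(\theta)=\mathcal R(\theta)-z\cdot\theta$, where $\nu$ has finite support and mean zero. Put $G=\mathrm{id}-h\nabla\mathcal R$. We consider two properties, each required for every additive noise, every $\chi_0$ and every $M$.

- **(F)** The full batch minimizes $\mathbb E\mathcal R(\chi_M)$ among schedules.
- **(Mon)** $\mathbb E\mathcal R(\chi_M)$ is non-increasing in each $B_n$.

Clearly (Mon) implies (F). By bounded convergence, a violation of either property persists when the infinite batches in the violating schedules are replaced by large finite ones.

**Theorem 2.2.** *Assume (A2).*

*(i) Property (F) holds if and only if $\mathcal R\circ G^n$ is convex for every $n\ge0$. In that case $\mathcal R$ has a unique minimizer $\theta^*$, the matrix $H=\nabla^2\mathcal R(\theta^*)$ is positive definite, and*

$$\mathcal R(\theta^*+u)-\mathcal R(\theta^*)=\sum_j\big(\mathcal R(\theta^*+P_ju)-\mathcal R(\theta^*)\big),\qquad u\in\mathbb R^d,$$

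*where the $P_j$ are the orthogonal projections onto the eigenspaces of $H$.*

*(ii) Property (Mon) holds if and only if $\mathcal R$ is quadratic.*

If $H$ has simple eigenvalues, (F) thus forces $\mathcal R$ to be globally a sum of functions of one variable. We prove Theorem 2.1 in Appendix C and Theorem 2.2 in Appendix D.

## 3 The continuous-time picture

This section explains (2.1) heuristically. The proofs do not rely on it.

Write $\theta=(m,v)\in\mathbb R\times\mathbb R^{d-1}$, $s=|v|$ and $r=|\theta|$. Let $\varphi$ be the angle between $\theta$ and the first axis, and let $c=(2\pi)^{-1/2}$. For large $r$,

$$\mathcal R(\theta)\approx\frac{c\pi^2}{6r}+c(r-m).$$

A small risk therefore requires both a large norm and good alignment. Put $t=hn$ and $\gamma=hd/B$. For large $s$, the mean dynamics are

$$\dot m\approx c(1-\cos\varphi),\qquad \tfrac{d}{dt}s^2\approx2c\,(c\gamma\varphi-s\sin\varphi).$$

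**Growth.** The full batch stays on the first axis, where $\dot m$ is only of order $m^{-2}$. Noise holds the iterate at distance $s\approx c\gamma$ from the axis. Then $\dot m\approx c^3\gamma^2/(2m^2)$, so reaching $m=c\tau$ takes time $2\tau^3/(3\gamma^2)$. Since $B\ge1$ means $\gamma\le hd$, this gives the second term of (2.1).

**Alignment.** Once the batch is large, $m$ keeps its value and $s$ decays at rate $c/r\approx1/\tau$. Reducing $s$ from at most $\tau$ to $o(1)$ takes time about $\tau\log\tau$ at most. This is the first term of (2.1).

The lower bound shows that the two stages cannot usefully overlap. Fast growth needs misalignment, and misalignment cannot disappear faster than at rate $c/r$.

## 4 Limitations

Theorem 2.1 uses isotropic Gaussian features and noiseless labels. It is asymptotic, and it does not cover bounded dimension or budgets of order $dM$ and below.

The gain concerns the logistic risk at a fixed learning rate. The full batch already has zero classification error after one step. It could also lower its risk if we allowed rescaling or very long steps.

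In Theorem 2.2 the noise and the starting point are chosen to suit the risk, and the resulting gain may be small. We do not describe explicitly which functions satisfy (F) within one eigenspace.

## 5 Related Work

**Batch size schedules.** The control problem comes from Perko [8]. Wang et al. [11] and Bordelon and Mori [2] derive optimal schedules in models with quadratic loss. There, small batches are useful because they buy more steps from a given number of samples. In our problem they buy no steps, and their benefit comes from the noise alone. Qian and Klabjan [9] prove, for linear regression, that gradient variances decrease with a constant batch size. Large learning rates are a different way to accelerate logistic regression [12].

**The one-third law.** The exponent $1/3$ appears for the online perceptron in Biehl and Riegler [1]. Liu et al. [7] derive it for cross-entropy under gradient flow, and Theorem 2.1(i) is an instance of their law.

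The works closest to ours are Sclocchi and Wyart [10] and Kühn, Thelge and Rosenow [6]. For the hinge loss, [10] obtains the scalings $s\propto\gamma$ and $m\propto\gamma^{2/3}t^{1/3}$ from a diffusion approximation. For softmax classification, [6] analyses the limit $d\to\infty$ with bounded $\gamma$, and its equations show that $s$ drives the growth of $m$. The growth mechanism in Section 3 is due to these works. In [6], constant batch sizes leave the loss exponent at $1/3$, and polynomial learning rate decay worsens it. To our knowledge, the optimization over batch sizes, the improved exponent and the matching lower bound are new.

**Convexity and linearization.** The link between monotonicity in the volatility and convexity of a value function is classical in mathematical finance [3]. Our proof of Theorem 2.2 combines this idea with the linearizing map of Koenigs [5]. Lemma A.3 is a version of Freedman's exponential martingale argument [4].

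## 6 Conclusion

For a non-quadratic risk, a batch size schedule changes the mean motion of SGD as well as its variance. For Gaussian logistic regression this improves the rate of convergence, and (2.1) gives the exact extent of the improvement. The corresponding laws under label noise and under tight sample budgets remain open.

## A Preliminaries

In Appendices A–C we assume (A1) and use $m,v,s,r,\varphi,c$ from Section 3. Put

$$q=s^2,\qquad a=c\pi^2/6,\qquad \psi=\min\{1,\varphi+1/r\},\qquad \gamma_n=hd/B_n,\qquad\Lambda=\log M.$$

At the origin we set $\varphi=0$ and $\psi=1$. A subscript $n$ means evaluation at $\chi_n$. We write $\Delta$ for a forward difference and $\mathbb E_n$ for expectation given the history and $B_n$. Constants may depend on $h$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(M^{-k})$ for every $k$, uniformly over the rules considered.

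Let $\sigma(t)=1/(1+e^{-t})$. We can write $z=(|g|,w)$, with $g$ and $w$ independent standard Gaussians. A step of (1.1) adds $h$ times the batch average of $\sigma(-\chi_n\cdot z)z$. Hence **$m_n$ is non-decreasing**, and $\varphi_n\in[0,\pi/2]$.

**Lemma A.1.** *Let $F(r)=\mathbb E\log(1+e^{-r|g|})$ and $b(r)=(c+F'(r))/r$, with $b(0)=\frac14$. Then*

$$\mathcal R(\theta)=F(r)+c(r-m),\qquad\nabla\mathcal R(\theta)=b(r)\theta-ce_1.$$

*We have $0<-F'(r)\le a/r^2$ and $0<b(r)\le c/r$. As $r\to\infty$, $-F'(r)\sim a/r^2$ and $F(r)\sim a/r$. For $m\ge0$, $\mathcal R(\theta)\ge\max\{F(m),c(r-m)\}$.*

*Proof.* Use $\log(1+e^{-t})=\log(1+e^{-|t|})+(|t|-t)/2$. The variable $|\theta\cdot z|$ has the law of $r|g|$, and $\mathbb E\,\theta\cdot z=2cm$. This gives the formula for $\mathcal R$. Further,

$$-F'(r)=\frac{2c}{r^2}\int_0^\infty\frac{t\,e^{-t^2/(2r^2)}}{1+e^t}\,dt,\qquad\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12}.$$

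Finally, $F$ is strictly convex with $F'(0)=-c$, so $F(r)+cr$ is strictly increasing. ∎

Let $\zeta_n$ be the component of $\Delta v_n$ along $v_n$, or along a fixed unit vector if $v_n=0$.

**Lemma A.2.** *Every rule has the following properties.*

*(i) $\mathbb E_nv_{n+1}=(1-hb(r_n))v_n$ and $s_{n+1}\ge s_n+\zeta_n$.*

*(ii) $\mathbb E_n\Delta m_n\le hc$ and $0\le\mathbb E_n\Delta m_n-hc(1-\cos\varphi_n)\le ha/r_n^2$.*

*(iii) If $r_n\ge1$, then*

$$\mathbb E_n\Delta q_n=-2hc\Big(1+O\Big(\frac1{r_n}\Big)\Big)\frac{q_n}{r_n}+h\gamma_n\Big(\frac{\varphi_n}\pi+O\Big(\frac{\varphi_n}d+\frac1{r_n}\Big)\Big).$$

*(iv) The variables $D=\Delta m_n$ and $D=\zeta_n$ satisfy $\mathbb E_ne^{|D|/C}\le2$. If $\gamma\ge\max\{1,s_n,\gamma_n\}$, so does $D=\Delta q_n/\gamma$, and it also satisfies $\mathbb E_nD^2\le C\psi_n$.*

*Proof.* Parts (i) and (ii) follow from Lemma A.1 and the definition of $\zeta_n$.

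Drop the index $n$ and abbreviate $\sigma=\sigma(-\theta\cdot z)$. Let $z_\parallel$ be the projection of $z$ onto the plane spanned by $e_1$ and the direction defining $\zeta$. In polar coordinates on this plane, the event $\{\theta\cdot z<0\}$ has probability $\varphi/\pi$ and is independent of $|z_\parallel|$. Also $|\sigma(-t)^2-1_{t<0}|\le2e^{-|t|}$. Integrating first along $\theta$ gives $\mathbb E[|z_\parallel|^ke^{-|\theta\cdot z|}]\le C/r$ for $0\le k\le4$. Therefore

$$\mathbb E\sigma^2=\varphi/\pi+O(1/r),\qquad\mathbb E[\sigma^2|z_\parallel|^k]\le C\psi\quad(0\le k\le4).\tag{A.1}$$

The other $d-2$ coordinates of $z$ are independent of $z_\parallel$. Hence

$$\mathbb E\Delta q=-2hbq+h^2\big(1-\tfrac1B\big)b^2q+\tfrac{h^2}B\big((d-2)\mathbb E\sigma^2+O(\psi)\big).$$

Since $b=c/r+O(r^{-3})$, this proves (iii).

For (iv), condition on the projections $z_\parallel$ of the batch. We obtain

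$$\Delta q=2s\zeta+\zeta^2+\tfrac{h^2}{B}S\,\Xi,$$

where $S\in[0,1]$ is the batch average of $\sigma^2$, and $\Xi$ is an independent chi-square variable with $d-2$ degrees of freedom. Both $\Delta m$ and $|\zeta|$ are at most $h$ times an average of absolute values of standard Gaussians. Jensen's inequality therefore gives uniform exponential moments for $\Delta m$, $\zeta^2$ and $\Xi/d$. Together with (A.1), it also bounds $\mathbb E\zeta^2$, $\mathbb E\zeta^4$ and $\mathbb ES^2$ by $C\psi$. This proves (iv). The case $B=\infty$ follows as a limit. ∎

**Lemma A.3.** *Let $D_n$ be determined by the history up to time $n+1$, and let $w_n\ge0$ be known at time $n$. Suppose $\mathbb E_ne^{|D_n|/C}\le2$ and $\mathbb E_n\min\{D_n^2,\Lambda^4\}\le\Lambda^2w_n$. Then w.o.p. $|D_n|\le\Lambda^2$ for all $n<M$, and*

$$\Big|\sum_{j\le n<k}(D_n-\mathbb E_nD_n)\Big|\le\frac1\Lambda\sum_{j\le n<k}w_n+\Lambda^6\qquad\text{for all }j<k\le M.$$

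*Proof.* Let $\tilde D_n$ be $D_n$ clipped to $[-\Lambda^2,\Lambda^2]$. W.o.p. no term is changed, and the conditional means change by $o(1)$ in total. Put $\lambda=\Lambda^{-3}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E_n\exp\big(\pm\lambda(\tilde D_n-\mathbb E_n\tilde D_n)-\lambda^2\Lambda^2w_n\big)\le1.$$

By Markov's inequality, the product of these exponentials over $j\le n<k$ exceeds $e^{\Lambda^2}$ with probability at most $e^{-\Lambda^2}$. Take logarithms and a union bound over $j$, $k$ and the sign. ∎

## B Growth under small batches

**Proposition B.1.** *Let $\gamma=\gamma(M)$ be deterministic with $M^{\kappa'}\le\gamma=o(M)$ for some $\kappa'>0$. Consider a rule with $\gamma_n\le\gamma$ for all $n$, and fix $\eta>0$. Then w.o.p., for all $n\le M$:*

*(a) $s_n\le\gamma$;*

*(b) $m_n^3\le(1+\eta)\frac32c^3\gamma^2hn+C_\eta\gamma^3$;*

*(c) if $\gamma_n\equiv\gamma$, then also $m_n^3\ge(1-\eta)\frac32c^3\gamma^2hn-C_\eta\gamma^3$.*

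*Proof.* We apply Lemma A.3 three times: to $\Delta m_n$ with $w_n=\mathbb E_n\Delta m_n$, to $\zeta_n$ with $w_n=1$, and to $1_{s_n\le\gamma}\Delta q_n/\gamma$ with $w_n=\psi_n$. W.o.p. all three variables are bounded by $\Lambda^2$. Moreover, with sums over $j\le n<k$,

$$m_k-m_j=(1+O(\Lambda^{-1}))\sum\mathbb E_n\Delta m_n+O(\Lambda^6),\tag{B.1}$$

and, provided $s_n\le\gamma$ on $[j,k)$,

$$\Big|q_k-q_j-\sum\mathbb E_n\Delta q_n\Big|\le\frac\gamma\Lambda\sum\psi_n+\gamma\Lambda^6.\tag{B.2}$$

We argue on this event. If $\gamma^{1/3}\le s_n\le\gamma$ on $[j,k)$, then $1/r_n=\sin\varphi_n/s_n=o(\sin\varphi_n)$. Since $1/\pi=2c^2$, Lemma A.2(iii) and (B.2) give

$$q_k-q_j=2hc\sum\sin\varphi_n\Big(c\gamma_n\frac{\varphi_n}{\sin\varphi_n}-s_n+o(\gamma)\Big)+O(\gamma\Lambda^6),\tag{B.3}$$

with uniform error terms.

*Step 1: barriers.* Fix $u\in(0,1)$. Suppose that, from some time on, the summands in (B.3) are negative whenever $s_n>u\gamma$. Once $s_n\le u\gamma$, the process then stays below $(u+o(1))\gamma$. Indeed, an excursion above $u\gamma$ starts with $q\le u^2\gamma^2+\gamma\Lambda^2$. Applying (B.3) inductively along the excursion shows that $q$ gains at most $O(\gamma\Lambda^6)=o(\gamma^2)$.

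We have $c\varphi/\sin\varphi\le c\pi/2<0.7$, so the choice $u=0.8$ proves (a). In the same way, summands that are positive for $s_n<u\gamma$ give a lower barrier at $(u-o(1))\gamma$.

*Step 2: leaving the axis, when $\gamma_n\equiv\gamma$.* The vector $v_1$ is centered Gaussian with covariance $\frac{h\gamma}{4d}I$, so w.o.p. $q_1\ge h\gamma/5$. Let $n_0$ be the first time that $s_n>\gamma/20$. We claim that

$$s_n\ge\max\{m_n,\gamma^{1/3}\},\qquad1\le n<n_0.\tag{B.4}$$

For $n\le\gamma^{1/4}$, this follows from $s_n\ge s_1-n\Lambda^2$ and $m_n\le n\Lambda^2$. Now let $\gamma^{1/4}<k<n_0$, and assume (B.4) before time $k$. Then $\varphi_n\ge\pi/4$ for $1\le n<k$, and (B.3) gives

$$q_k\ge\big(\tfrac14-\tfrac c{10}-o(1)\big)\gamma hk\ge\gamma hk/5.$$

In particular, $s_k\ge\gamma^{1/3}$. By (B.1), $m_k\le hk/2\le5q_k/(2\gamma)\le s_k$. This proves (B.4), and the last display shows that $n_0=O(\gamma)$. Since $c>1/20$, the lower barrier gives $s_n\ge\gamma/21$ for $n\ge n_0$.

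*Step 3: the equilibrium.* We may assume $\eta<1/10$. Choose $K=K(\eta)\ge1$ such that $m\ge K\gamma$ and $s\le\gamma$ imply

$$\frac\varphi{\sin\varphi}\le1+\frac\eta2,\qquad(1-\eta)\frac q{2m^2}\le1-\cos\varphi\le\frac q{2m^2}.$$

Let $j_0$ be the first time that $m_n\ge K\gamma$. From then on, the bracket in (B.3) is at most $-\eta c\gamma/4$ whenever $s_n>(1+\eta)c\gamma$.

If $s_n>(1+\eta)c\gamma$ throughout $[j_0,k]$, then (B.3) and (a) give $\sum_{j_0\le n<k}\sin\varphi_n\le C_\eta\gamma$. For $s_n\ge1$ we have $\mathbb E_n\Delta m_n\le C\sin\varphi_n$. Hence (B.1) gives $m_k\le K'\gamma$ for some $K'=K'(\eta)\ge K$. Let $j_1$ be the first time that $m_n>K'\gamma$. By Step 1,

$$s_n\le(1+2\eta)c\gamma,\qquad n\ge j_1.$$

Now suppose $\gamma_n\equiv\gamma$. Then $n_0\le j_0$ by (B.4), so (B.3) applies at all times from $j_0$ on. Its bracket is at least $\eta c\gamma/2$ whenever $s_n<(1-\eta)c\gamma$. The same argument, with $K'$ enlarged if necessary, gives $s_n\ge(1-2\eta)c\gamma$ for $n\ge j_1$. Between $n_0$ and $j_1$ we have $\tan\varphi_n\ge1/(21K')$, so (B.1) also gives $j_1\le C_\eta\gamma$.

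*Step 4: integration.* Before time $j_1$, claims (b) and (c) hold because of the term $C_\eta\gamma^3$. For $n\ge j_1$, Lemma A.2(ii) and Step 3 give

$$\mathbb E_n\Delta m_n\le(1+5\eta)\frac{hc^3\gamma^2}{2m_n^2}.$$

In case (c), the reverse inequality holds with $1-5\eta$ in place of $1+5\eta$.

Starting at $j_1$, divide time into blocks, ending each block when $m$ has grown by a factor of at least $1+\eta$. That factor is at most $1+2\eta$, since $\Delta m\le\Lambda^2$. On a complete block $[j,k)$ the additive error in (B.1) is negligible, so

$$m_k^3-m_j^3\le(1+O(\eta))\tfrac32c^3\gamma^2h(k-j),$$

with a matching lower bound in case (c). On a final incomplete block $[j,n)$ we have $m_n\le(1+\eta)m_j$. In case (c), (B.1) also gives $\gamma^2h(n-j)=O(\eta)m_j^3$ there. Summing over the blocks and renaming $\eta$ proves (b) and (c). ∎

## C Proof of Theorem 2.1

**Part (i).** The full batch gives $v_n=0$ and $m_{n+1}=m_n-hF'(m_n)$. Thus $m_n\to\infty$ and $m_{n+1}^3-m_n^3\to3ah$. Consequently,

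$$\mathcal R(\chi_M)\sim a(3ahM)^{-1/3}=\tfrac\pi6(hM)^{-1/3}.$$

For the other parts, take $B$ as in (iii) and put $\gamma=hd/B$. Then

$$\gamma\le\frac{\tau}{(\log\tau)^{1/4}},\qquad\text{and either }B=1\ \text{ or }\ hd\ge\gamma\ge\frac{\tau}{2(\log\tau)^{1/4}}.\tag{C.1}$$

By (2.1), $M^{1/3}/C\le\tau=o(M)$. Hence $\gamma$ satisfies the hypothesis of Proposition B.1.

**Part (iii).** Put $\rho=c(1-\varepsilon)\tau$. Fix $\eta\in(0,\frac12)$ with $(1+2\eta)(1-\varepsilon)<1$. In both cases of (C.1),

$$h(M-n_*)\ge(1-o(1))\tau\log\tau.\tag{C.2}$$

Up to time $n_*$ the schedule is constant, and $\gamma=o(\rho)$. Proposition B.1 therefore gives $|m_{n_*}-\rho|\le\eta\rho/2$ w.o.p. For $n\ge n_*$ we have $\gamma_n=o(1)$. Since $\varphi+1/r\le2(1+s)/r$, Lemma A.2(iii) yields

$$\mathbb E_n\Delta q_n\le\frac{-(2hc-o(1))q_n+o(1)}{r_n}\qquad\text{if }n\ge n_*,\ r_n\ge\rho/2.\tag{C.3}$$

We first show that the norm stays close to $\rho$. W.o.p. $r_n\ge m_n\ge m_{n_*}\ge\rho/2$ for $n\ge n_*$, and $s_n\le\gamma$ for all $n$. Insert (C.3) into (B.2) on $[n_*,M)$. Using $q_M\ge0$ and $2\gamma s/\Lambda\le hcq/2+C\gamma^2/\Lambda^2$, we get

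$$\sum_{n_*\le n<M}\frac{q_n}{r_n}\le C\gamma^2+\frac{C\gamma^2M}{\Lambda^2\rho}.$$

Now $\mathbb E_n\Delta m_n\le C(1+q_n)/r_n^2$. Also $\gamma^2M\le C\tau^3\sqrt{\log\tau}$, by (2.1) and (C.1). Hence (B.1) gives

$$m_M-m_{n_*}\le C\Big(\frac{\gamma^2}\rho+\frac{\gamma^2M}{\Lambda^2\rho^2}+\Lambda^6\Big)=o(\rho).$$

Let $\mathcal E_n$ be the event that $s_{n_*}\le\gamma$ and $|r_k-\rho|\le\eta\rho$ for $n_*\le k\le n$. We have shown that $\mathcal E_M$ holds w.o.p. These events decrease, and $\mathcal E_n$ is known at time $n$. By (C.3),

$$\mathbb E[q_{n+1}1_{\mathcal E_{n+1}}]\le\Big(1-\frac{2hc}{(1+2\eta)\rho}\Big)\mathbb E[q_n1_{\mathcal E_n}]+o(1/\rho).$$

Iterating, and using (C.2) and the choice of $\eta$, gives

$$\mathbb E[q_M1_{\mathcal E_M}]\le\gamma^2\tau^{-2}+o(1)=o(1).$$

Since $r-m\le q/r$, Lemma A.1 now gives

$$\mathbb E[\mathcal R(\chi_M)1_{\mathcal E_M}]\le F((1-\eta)\rho)+o(1/\rho).$$

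On the complement, use $\mathcal R\le\log2+cr$. We have $\mathbb E|\Delta\chi_n|^2\le C\gamma$, hence $\mathbb Er_M^2\le CM^3$. By the Cauchy–Schwarz inequality, the complement contributes $o(1/\rho)$. Letting $\eta\downarrow0$ proves (iii).

**Part (ii).** Since $\varepsilon$ in (iii) is arbitrary, only the lower bound remains. Consider any sequence of rules. We may assume $\mathbb E\mathcal R(\chi_M)\le2/\tau$, because $\pi^2/6<2$. Fix $\eta>0$ and put $y=(1+\eta)\tau$. Define

$$n_1=\Big\lfloor\frac{2\tau^3}{3h^3d^2}\Big\rfloor\ \text{ if }B=1,\qquad n_1=0\ \text{ if }B>1.$$

By (2.1) and (C.1), $h(M-n_1)=(1+o(1))\tau\log\tau$.

The event $A=\{m_{n_1}\le cy\}$ holds w.o.p. This is trivial if $B>1$. If $B=1$, every rule has $\gamma_n\le hd=\gamma=o(\tau)$, and Proposition B.1(b) applies.

A small final risk forces a small final value of $s$. Indeed, Lemma A.1 gives $\mathbb E(r_M-m_M)\le C/\tau$, and Lemma A.2(ii) gives $\mathbb E[m_M1_A]\le C\tau\log\tau$. Since $s\le(r-m)+\sqrt{2m(r-m)}$, the Cauchy–Schwarz inequality yields

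$$\mathbb E[s_M1_A]\le C\sqrt{\log\tau}.$$

We propagate this bound backwards. For $n\ge n_1$ let $A_n=A\cap\{m_n\ge cy\}$. On $A_n$, monotonicity of $m$ gives $b(r_k)\le1/y$ for all $k\ge n$. Hence

$$\mathbb E_ks_{k+1}\ge|\mathbb E_kv_{k+1}|\ge(1-h/y)s_k\qquad\text{on }A_n.$$

Uniformly in $n\ge n_1$, it follows that

$$\mathbb E[s_n1_{A_n}]\le(1-h/y)^{-(M-n_1)}\,\mathbb E[s_M1_A]\le\tau^{1/(1+\eta)+o(1)}.$$

Since $1-\cos\varphi\le s/r$, Lemma A.2(ii) now gives

$$\mathbb E\sum_{n_1\le n<M}\Delta m_n1_{A_n}\le C\tau\log\tau\,\big(\tau^{-1+1/(1+\eta)+o(1)}+\tau^{-2}\big)=o(\tau).$$

On $A$ we have

$$m_M\le cy+\max_n\Delta m_n+\sum_{n_1\le n<M}\Delta m_n1_{A_n},$$

and the maximum is at most $\Lambda^2$ w.o.p. Thus $m_M\le c(1+2\eta)\tau$ with probability tending to one. By Lemma A.1,

$$\mathbb E\mathcal R(\chi_M)\ge\mathbb EF(m_M)\ge(1-o(1))\frac{\pi^2}{6(1+2\eta)\tau}.$$

Letting $\eta\downarrow0$ completes the proof. ∎

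## D Proof of Theorem 2.2

The notation of Appendices A–C is no longer in force. Normalize $\min\mathcal R=0$ and put $U_n=\mathcal R\circ G^n$. Since $hL<1$, the map $G$ is a $C^1$ diffeomorphism of $\mathbb R^d$.

**Step 1: (F) is equivalent to convexity of all $U_n$.** Take $z=\pm y/h$ with equal probabilities, $B_0=1$, and then $n$ full batches. Property (F) gives

$$\tfrac12U_n(G\chi_0+y)+\tfrac12U_n(G\chi_0-y)\ge U_n(G\chi_0).$$

As $G$ is onto, $U_n$ is convex. Conversely, if all $U_n$ are convex, Jensen's inequality gives $\mathbb EU_{M-n-1}(\chi_{n+1})\ge\mathbb EU_{M-n}(\chi_n)$. Chaining these inequalities proves (F).

In Steps 2–5 we assume (F). Then $\mathcal R=U_0$ is convex, and $G$ is non-expansive.

**Step 2: the minimum is non-degenerate.** Let $S$ be the compact convex set of minimizers, and let $S_t$ be its closed $t$-neighborhood, $t>0$. Co-coercivity of the gradient gives

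$$\operatorname{dist}(G\theta,S)^2\le\operatorname{dist}(\theta,S)^2-h^2|\nabla\mathcal R(\theta)|^2.$$

By compactness, $G(S_t)\subset S_{\varrho t}$ for some $\varrho\in(0,1)$. We have $S_{\varrho t}\subset(1-\varrho)S+\varrho S_t$, and $U_n$ is convex and vanishes on $S$. Hence $\sup_{S_t}U_{n+1}\le\varrho\sup_{S_t}U_n$. Using $|\nabla\mathcal R|^2\le2L\mathcal R$ and summing the lengths of the remaining steps, we get

$$\operatorname{dist}(G^n\theta,S)\le C\varrho^{n/2},\qquad\theta\in S_t.\tag{D.1}$$

Suppose $S$ has more than one point, or its only point has a singular Hessian. Then there are $\theta^*\in S$ and a unit vector $e$ such that $\nabla^2\mathcal R(\theta^*)e=0$ and $\operatorname{dist}(\theta^*+\epsilon e,S)=\epsilon$ for $\epsilon>0$. In the first case, take $\theta^*$ farthest from some $\theta'\in S$, and take $e$ in the direction of $\theta^*-\theta'$.

For small $\epsilon$, the first step from $\theta^*+\epsilon e$ has length at most $C'\epsilon^2$. Later steps are no longer, because $G$ is non-expansive. With $\epsilon=1/(2C'n)$, the distance to $S$ after $n$ steps is thus at least $1/(4C'n)$. This contradicts (D.1). So, after a translation, $S=\{0\}$ and $H$ is positive definite.

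**Step 3: linearization.** Let $\lambda$ be the smallest eigenvalue of $H$, with eigenspace $V$ and projection $P$. Put $\beta=1-h\lambda\in(0,1)$ and $N(\theta)=\nabla\mathcal R(\theta)-H\theta$. On bounded sets, $N(\theta)=O(|\theta|^2)$ and $DN(\theta)=O(|\theta|)$.

Both $|G\theta|/|\theta|$ and $\|DG(\theta)\|$ are therefore at most $\beta+C|\theta|$. Since the bound in (D.1) is summable, $|G^n\theta|\le C\beta^n|\theta|$ and $\|DG^n(\theta)\|\le C\beta^n$ on bounded sets. It follows that

$$\Psi(\theta):=\lim_{n\to\infty}\beta^{-n}PG^n\theta=P\theta-h\sum_{k\ge0}\beta^{-k-1}PN(G^k\theta)$$

converges locally in $C^1$. We have $\Psi\circ G=\beta\Psi$ and $\Psi(\theta)=P\theta+O(|\theta|^2)$.

On $V^\perp$, the matrix $I-hH$ has norm less than $\beta$, and the forcing $N(G^n\theta)$ is $O(\beta^{2n})$. Hence $(I-P)G^n\theta=o(\beta^n)$, and

$$\beta^{-2n}U_n\longrightarrow Q:=\tfrac\lambda2|\Psi|^2.$$

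In particular, $Q$ is convex and $C^1$.

**Step 4: $Q$ depends only on $P\theta$.** The set $Z=\{Q=0\}$ is closed and convex, and $G^{-1}(Z)=Z$. If $\theta\in Z$, then $0=\Psi(t\theta)=tP\theta+O(t^2)$ as $t\downarrow0$. So $Z\subset V^\perp$.

By the implicit function theorem, $Z$ is a graph over $V^\perp$ near $0$. Therefore it contains a relatively open neighborhood $O$ of $0$ in $V^\perp$. All orbits tend to $0$, so $Z=\bigcup_nG^{-n}(O)$. Each $G^{-n}$ maps $O$ into $V^\perp$ with injective derivative, so $G^{-n}(O)$ is open in $V^\perp$. Thus $Z$ is both open and closed in $V^\perp$, and $Z=V^\perp$.

For $y\in V^\perp$, convexity gives

$$Q(\theta+y)\le(1-t)Q\big(\theta/(1-t)\big)+tQ(y/t)\longrightarrow Q(\theta)\qquad(t\downarrow0).$$

The same holds for $-y$, so $Q(\theta+y)=Q(\theta)$.

**Step 5: splitting.** By Step 4, $W(\theta):=\nabla Q(G\theta)$ lies in $V$ and is non-zero off $V^\perp$. Differentiating $Q\circ G=\beta^2Q$ gives

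$$(I-h\nabla^2\mathcal R)W=\beta^2\nabla Q.$$

Taking inner products with $e\in V^\perp$ and with $W$, we obtain

$$W\cdot\nabla(\partial_e\mathcal R)=0,\qquad W\cdot\nabla Q>0\ \text{ off }V^\perp.$$

Follow an integral curve of the continuous field $-W$ from $u+y$, where $u\in V$ and $y\in V^\perp$. It stays in $y+V$. The function $Q$ is coercive on $y+V$ and vanishes there only at $y$. By the second relation, the curve exists for all positive times and converges to $y$. By the first, $\partial_e\mathcal R$ is constant along it.

Hence $\partial_e\mathcal R(u+y)=\partial_e\mathcal R(y)$ for all $e\in V^\perp$, which gives $\mathcal R(u+y)=\mathcal R(u)+\mathcal R(y)$. The restriction of $\mathcal R$ to $V^\perp$ again satisfies (A2) and (F). Induction on the number of eigenspaces proves (i).

**Step 6: monotonicity.** If $\mathcal R$ is quadratic and $\Sigma$ is the covariance of $\nu$, then

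$$\mathbb E\mathcal R(\chi_M)=\mathcal R(G^M\chi_0)+\sum_{n<M}\frac{h^2}{2B_n}\operatorname{tr}\big(H(I-hH)^{2(M-1-n)}\Sigma\big).$$

All the traces are non-negative, so (Mon) holds.

Conversely, assume (Mon). By (i), we can restrict to one eigenspace and assume $H=\lambda I$. We must show that $N\equiv0$. Put $J(\theta)=\theta-\Psi(\theta)=O(|\theta|^2)$. Then

$$hN(\theta)=\beta J(\theta)-J(G\theta).\tag{D.2}$$

Suppose $N\not\equiv0$. Then $J(\theta)\ne0$ for some $\theta$, while $\beta^{-k}J(G^k\theta)\to0$. Some point $y$ on this orbit must therefore satisfy $|J(Gy)|<\beta|J(y)|$. By (D.2), $N(y)\cdot J(y)>0$.

Let $\xi=hz$ equal $y$ with probability $p$, and $-py/(1-p)$ otherwise. Then $\mathbb E\xi=0$, and as $p\downarrow0$,

$$\mathbb E\nabla\mathcal R(\xi)=pN(y)+O(p^2),\qquad\mathbb E\Psi(\xi)=-pJ(y)+O(p^2).$$

Fix $p$ so small that these two vectors have a negative inner product.

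Start at $\chi_0=0$, take $B_{M-1}=1$, and use the full batch at steps $1,\dots,M-2$. Put $f(\theta)=\mathbb E\mathcal R(\theta+\xi)$. The choice $B_0=\infty$ gives expected final risk $f(0)$. The choice $B_0=1$ gives

$$\mathbb Ef(G^{M-1}\xi)=f(0)+\beta^{M-1}\big(\mathbb E\nabla\mathcal R(\xi)\cdot\mathbb E\Psi(\xi)+o(1)\big),$$

which is smaller for large $M$. This contradicts (Mon). Hence $N\equiv0$ on every eigenspace, and $\mathcal R$ is quadratic. ∎
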